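# Sharpness of the smoothing condition in the stochastic Topkis–Veinott method

Claude

*Autonomous unpublished manuscript*

Stochastic feasible direction methods combine steps $\tau_k$, gradient averaging with weights $\rho_k$, and smoothing over a radius $p_k$. They are known to converge when $\tau_k/(\rho_kp_k)\to0$. We study this condition for slowly varying parameters with $\tau_k/\rho_k\to0$ and bounded gradient estimates. If $p_k=O(\tau_k/\rho_k)$, the Topkis–Veinott version fails on a convex piecewise affine problem in $R^3$: started late enough from a suitable open set, it stays away from the solution with probability close to one. Making the margin in the constraints of the subproblem independent of the averaged gradient removes this effect. Under a constraint qualification and a Sard-type assumption, $\tau_k/p_k\to0$ then suffices for Lipschitz objectives, and convex objectives need no smoothing.

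## 1. Introduction

We are concerned with the problem

$$\text{(P)}\qquad \min_{x\in X}F(x),\qquad X=\{x\in R^n:\ g_i(x)\le0,\ i=1,\dots,m\},$$

where $X$ is compact, $F$ is Lipschitz on $R^n$, and the $g_i$ have Lipschitz gradients. Ruszczyński [11] showed that classical feasible direction methods solve (P) from noisy data if the gradient in the direction-finding subproblem is replaced by a running average of gradients of smoothed objectives. The smoothing follows Gupal [5].

The average remembers about $1/\rho_k$ steps, during which the iterate covers a distance of order

$$\ell_k=\tau_k/\rho_k .$$

Condition (A5′) of [11] requires $p_k$ to be much larger than $\ell_k$, so that the average tracks the current gradient. But averaging is itself a kind of smoothing, and one may suspect that the condition serves only the proof. Is it needed by the algorithm?

Later results support the suspicion. With $\tau_k$ proportional to $\rho_k$, averaged subgradient methods converge without smoothing on objectives that obey a chain rule. This is known for projection subproblems [12], [13], for directions given by subgradients of a convex function [17], and for orthogonalized directions [8]. Sign and orthogonalized methods can fail on convex nonsmooth functions, but the examples of [7], [8], [10] use no averaging or a fixed weight, and in [8] a vanishing weight restores convergence. The classical jamming example [16] concerns a subproblem without the safeguard of Topkis and Veinott [15].

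Our main result, Theorem 1, shows that the first algorithm of [11], built on the subproblem of [15], does need the condition. The counterexample is a maximum of three affine functions on a triangular prism. It serves for all admissible parameter sequences with $p_k\le B\ell_k$, where $B$ is given, and it allows bounded noise. The average develops a self-sustained oscillation, and the safeguard of [15] then keeps the iterate away from the face containing the solution. We know of no earlier result on the necessity of (A5′).

Theorem 2 traces the failure to the dependence of the safeguard on the averaged gradient. When this dependence is removed, the radius only has to exceed one step in order of magnitude, and it may be zero for convex $F$. Here we assume the Mangasarian–Fromovitz condition and that the stationary values contain no interval. The Lyapunov function in the proof is of the type used in [12], [13], [3], [17]. Its use differs in that the time scales are separated and $F$ need not obey a chain rule.

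In § 2 we collect two known facts, and in § 3 we describe the algorithms. The oscillation is constructed in § 4, and Theorem 1 is proved in § 5. Theorem 2 is proved in § 6. In § 7 both are applied to power step-size rules.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_*$ for an arbitrary norm, and $U_\delta(x)$ for the closed Euclidean ball. Superscripts number iterates and subscripts number coordinates. The letter $C$ stands for various constants, and "wp 1" means "with probability one".

## 2. Preliminaries

Let $L$ be the Lipschitz constant of $F$ and let $\partial F$ be its generalized gradient [4], an upper semicontinuous map with compact convex values. A point $x\in X$ is *stationary* if a nontrivial nonnegative combination of some $v\in\partial F(x)$ and of the gradients of the active constraints vanishes. The set $X^*$ of stationary points is compact.

Let $Q\subset U_1(0)$ be the unit ball of some norm, and let $\hat F(x,p)$ be the mean of $F(x-pu)$ over $u\in Q$.

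PROPOSITION 1 (cf. [11, § 6]).

(a) $|\hat F(x,p)-\hat F(x,p')|\le L|p-p'|$ for $p,p'\ge0$.

(b) For $p>0$ the gradient $\nabla_x\hat F(\cdot,p)$ is Lipschitz with constant $C/p$, and $\nabla_x\hat F(x,p)\in\operatorname{conv}\partial F(U_p(x))$.

(c) If $F$ is convex, then so is $\hat F(\cdot,p)$.

PROPOSITION 2 ([1, Ch. 1, § 4]). Let $\Psi$ be upper semicontinuous with nonempty compact convex values. Let equi-Lipschitz curves $w_j$ converge uniformly to $w$ on a compact interval. If the distance from $(w_j(t),\dot w_j(t))$ to the graph of $\Psi$ tends to zero for almost all $t$, then $\dot w\in\Psi(w)$ almost everywhere.

## 3. The algorithm and two subproblems

Put $F_k=\hat F(\cdot,p_k)$. Starting at an index $k_0$ from $x^{k_0}\in X$ and $z^{k_0}\in R^n$, the method generates

$$x^{k+1}=x^k+\tau_kd^k,\tag{3.1}$$

$$z^{k+1}=z^k+\rho_k(\xi^k-z^k),\qquad E\{\xi^k/\mathscr F_k\}=v^k.\tag{3.2}$$

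Here $\mathscr F_k$ describes the history up to the choice of $d^k$. We have $v^k=\nabla F_k(x^k)$ if $p_k>0$, and $v^k\in\partial F(x^k)$ if $p_k=0$. This is the scheme of [11] with $Z=R^n$ and without bias.

The direction $d^k$ comes from any solution, at $(x,z)=(x^k,z^k)$, of one of two subproblems. The first is that of [15], with the scaling of [11]:

$$\text{(SP1)}\qquad\max\eta:\quad\langle z,s\rangle+\eta\le0,\quad g_i(x)+\langle\nabla g_i(x),s\rangle+\eta\le0,\quad\|s\|_*\le1;\qquad d=\eta s.$$

In the second, the margin $\eta$ is replaced by the quadratic margin of the moving balls method [2]:

$$\text{(SP2)}\qquad\min\langle z,s\rangle:\quad g_i(x)+\langle\nabla g_i(x),s\rangle+\lambda\|s\|^2\le0,\quad\|s\|_*\le1;\qquad d=s.$$

Here $2\lambda$ is a common Lipschitz constant of the $\nabla g_i$, so $\lambda=0$ is allowed for affine constraints. For both subproblems all sufficiently small steps are feasible, and $k_0$ is always taken large enough for this.

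The sequences $\tau_k>0$, $\rho_k\in(0,1]$ and $p_k\ge0$ are deterministic. We assume the following.

(A1) The norms $\|\xi^k\|$ are bounded by a constant.

(A2) $\sum\tau_k=\infty$, $\ \sum\rho_k^2<\infty$, and $\rho_{k+1}/\rho_k\to1$.

(A3) $\ell_k$ decreases to zero, and $\ell_{k+1}/\ell_k=1+o(\rho_k)$.

(A4) $p_k\to0$, and $p_{k+1}-p_k=o(\tau_k)$.

It follows that $\sum\rho_k=\infty$, $\sum\tau_k^2<\infty$, and that $z^k$ and $d^k$ are bounded. The positive result for (SP1) reads as follows.

PROPOSITION 3 ([11, Theorem 2, § 6, and Example 1 of § 7]). Let (A1)–(A4) hold, let $p_k/\ell_k\to\infty$, and let $F(X^*)$ be at most countable. Then wp 1 all accumulation points of the method with (SP1) belong to $X^*$.

We shall need two properties of the filter. Put $M_k=\sum_{i=k_0}^{k-1}\rho_i(\xi^i-v^i)$. Let $\bar z^k$ be defined by (3.2) with $v^k$ in place of $\xi^k$ and with $\bar z^{k_0}=z^{k_0}$.

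LEMMA 1. *Let* (A1)–(A4) *hold.*

(a) $\|z^k-\bar z^k\|\le2\sup_i\|M_i\|$, *and* $P\{\sup_i\|M_i\|>\varepsilon\}\le C\varepsilon^{-2}\sum_{i\ge k_0}\rho_i^2$.

(b) *Wp 1, along every subsequence with $x^k\to x'$, the distance from $z^k$ to $\partial F(x')$ tends to zero.*

Proof. The vectors $e^k=z^k-\bar z^k-M_k$ satisfy $e^{k_0}=0$ and $e^{k+1}=(1-\rho_k)e^k-\rho_kM_k$. This and Doob's inequality give (a). The martingale $M_k$ converges wp 1, so the same recursion gives $z^k-\bar z^k\to0$.

Fix $T>0$, and let $j$ be the largest index with $\sum_{i=j}^{k-1}\rho_i\ge T$. Then $\bar z^k$ is a convex combination of $\bar z^j$, with weight at most $e^{-T}$, and of $v^j,\dots,v^{k-1}$. For $j\le i<k$ we have $\|x^i-x^k\|\le C(T+1)\ell_j\to0$. Proposition 1(b) and upper semicontinuity give (b), since $T$ is arbitrary. ■

## 4. Oscillation of the averaging procedure

Let $n=3$ and

$$g_1=x_2-2,\qquad g_{2,3}=\tfrac12(\pm3x_1-x_2-1),\qquad g_4=-x_3,\qquad g_5=x_3-2.\tag{4.1}$$

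Then $X$ is the product of $[0,2]$ and the triangle with vertices $(0,-1)$, $(-1,2)$, $(1,2)$. The objective is

$$F(x)=f(x_1,x_2)+\zeta x_3,\qquad f(y)=\max_{j=1,2,3}\langle a^j,y\rangle,\tag{4.2}$$

$$a^1=(0,\Lambda),\qquad a^2=(-1,-G),\qquad a^3=(4\Lambda,\Lambda).$$

We shall choose $G\ge10$, then $\Lambda$, and finally $\zeta>0$. The origin is interior to the convex hull of the $a^j$. Hence $f(y)>0$ for $y\ne0$, and $x=0$ is the only solution of (P).

We omit the norm constraint from (SP1) for now; a change of scale in § 5 will make it inactive. All the $g_i$ equal $-1$ at $c=(0,1,1)$, and $g_1+g_2+g_3\equiv-3$. So the optimal $\eta$ lies in $[0,1]$, and the constraint rows say that $x+s\in\eta c+(1-\eta)X$. The solutions are therefore

$$x+s=\eta c+(1-\eta)V,\qquad\eta=\min\Big\{1,\ \frac{\langle z,x-V\rangle}{1+\langle z,c-V\rangle}\Big\},\qquad V\in\operatorname*{argmin}_X\langle z,\cdot\rangle.\tag{4.3}$$

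In the rest of this section $z\in R^2$. Let $\eta(z)$ be the value (4.3) for $x=0$ and $z_3=0$. Let $D(z)$ be the set of the corresponding vectors $d=\eta\,(s_1,s_2)$. The function $\eta$ is continuous, and $D$ is upper semicontinuous with compact convex values. Three cases will occur:

$$|z_1|<3z_2:\qquad\eta=\frac{z_2}{1+2z_2},\qquad d=\Big(0,\,-\frac{z_2}{(1+2z_2)^2}\Big);\tag{4.4}$$

$$|z_1|>3z_2,\ z_1\ne0,\ z_2>-1:\qquad\eta=\frac{|z_1|-2z_2}{1+|z_1|-z_2},\qquad d=\eta\big(-(1-\eta)\operatorname{sign}z_1,\ 2-\eta\big);\tag{4.5}$$

$$z_2\le-1:\qquad\eta=1,\qquad d=(0,1).\tag{4.6}$$

At distances of order $\ell_k$ from the line $x_1=x_2=0$, the method will be seen to follow the inclusion

$$\dot y\in D(z),\qquad\dot z\in\partial f(y)-z.\tag{4.7}$$

Put $\eta_0(u)=(1-2u)/(2-u)$ and

$$A=\int_{1/3}^\infty\frac{u\,du}{(1+2u)^2(u+G)},\qquad R=\int_{-1}^{1/3}\frac{\eta_0(1-\eta_0)}{u+G}\,du,\qquad S=\int_{-1}^{1/3}\frac{\eta_0(2-\eta_0)}{u+G}\,du.$$

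We have $0<R\le1/(2G)$ and $S\le2/G$. Restricting the first integral to $[1,G]$ gives $A\ge(\log G)/(18G)$. We may thus fix $G\ge10$ so that

$$A-S-4R>2/G.\tag{4.8}$$

Define the compact set

$$\Sigma=\{(y,z):\ -R/2\le y_1\le-R/20,\quad R/20\le y_2\le R/10,\quad\|z-a^1\|\le1\}.$$

LEMMA 2. *If $\Lambda$ is large enough, there is a $T$ with the following property. Every solution of* (4.7) *starting in $\Sigma$ lies in the interior of $\Sigma$ at some time $t^*\in[1,T]$, and*

$$\int_0^{t^*}|\eta(z(t))-\tfrac12|\,dt\le t^*/200.$$

Proof. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\Lambda\to\infty$ and are uniform over $\Sigma$. We follow the solution through four stages, restarting the clock in each. In every stage a single vector $a^j$ is active in (4.2), so that $\dot z=a^j-z$.

At each change of stage $D$ is single-valued and continuous near the current $z$, and the new affine piece grows strictly faster than the old one. Hence no solution can remain on the switching line, and the description applies to all solutions.

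*Stage 1: $a^1$ is active.* Formula (4.4) applies. The coordinate $y_1$ is constant, $\dot y_2=-(1+o(1))/(4\Lambda)$, and $\eta=\frac12+o(1)$. Since $y_1<0$, the third piece lies below the first. The stage ends when $y_2=|y_1|/(\Lambda+G)=o(1)$. Its duration is of exact order $\Lambda$, so at its end $z=a^1+o(1)$.

*Stage 2: $a^2$ is active.* Now $\dot z_2=-(z_2+G)$ and $|z_1|\le1$. Moreover $z_1=-1+o(1)$ once $z_2\le1$. We use $u=z_2$ as the variable of integration.

While $z_2>1/3$, formula (4.4) applies. Thus $y_1$ is constant and $y_2$ falls to $-A+o(1)$, which increases the lead of the second piece.

While $z_2$ passes from $1/3$ to $-1$, formula (4.5) applies with $z_1=-1+o(1)$, except for a time $o(1)$. Hence $y$ increases by $(R,S)+o(1)$. By (4.8), both $y_2$ and $4y_1+y_2$ stay below $-2/G$. The first and third pieces are then below $-2\Lambda/G$, while the second is $O(1)$ and so remains the only active one. At the end of this period

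$$y_1=r,\qquad R/2-o(1)\le r\le R.\tag{4.9}$$

Next (4.6) applies, so that $y_1=r$ and $\dot y_2=1$. As $r>0$, the piece that overtakes the second is the third. At that moment $\Lambda(4y_1+y_2)=f(y)>0$, so this last period is longer than $2/G$. At its end

$$z_2\le-1-(G-1)(1-e^{-2/G})\le-2,\qquad\omega:=z_1-4z_2\in[7,4G].$$

The whole stage takes time $O(\log\Lambda)$.

*Stage 3: $a^3$ is active.* We have

$$z(t)=\Lambda(1-e^{-t})(4,1)+O(1),\qquad\dot\omega=-\omega.$$

Thus $\omega>4$ for $t\le1/2$. For these $t$ either (4.6) applies, or $z_2>-1$. In the latter case $z_1=\omega+4z_2>0$ and $z_1-3z_2=\omega+z_2>0$, so (4.5) applies and

$$\eta-\frac23=\frac{\omega-2}{3(1+\omega+3z_2)}>0.\tag{4.10}$$

In both cases $d=\eta(\eta-1,\,2-\eta)$ with $\eta\in[2/3,1]$. Therefore

$$\langle a^3,d\rangle=\Lambda\eta(3\eta-2)\ge0,\qquad\langle a^2,d\rangle<0,$$

and the third piece stays active until $y_1=0$.

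By (4.10), $d=(-2/9,\,8/9)+o(1)$ for $t\ge\Lambda^{-1/2}$. The stage thus ends at time $t_3=9r/2+o(1)$. This is less than $1/2$, since $r\le1/(2G)$. At that time $\Lambda y_2=f(y)>0$.

*Stage 4: $a^1$ is active again.* Put $\theta=1-e^{-t_3}$. Then

$$z(t)=\Lambda\big(4\theta e^{-t},\ 1-(1-\theta)e^{-t}\big)+O(1).$$

The quantity $z_1-3z_2$ is strictly decreasing and vanishes at $t_4=\log(1+\theta/3)+o(1)$. We have $3t_3/4\le\theta\le t_3$ and $\theta/4\le\log(1+\theta/3)\le\theta/3$. With (4.9) this gives

$$2R/5\le t_4\le3R/2+o(1).$$

For $t<t_4$ formula (4.5) applies, with $z_2$ of order $\Lambda$ and $3\le z_1/z_2\le4+o(1)$. Hence $\frac12-o(1)\le\eta\le\frac23+o(1)$, so that $1/5\le-d_1\le1/4$ and $d_2\ge1/2$. The first piece gains on both of the others, and at time $t_4$

$$2R/25\le-y_1\le3R/8+o(1),\qquad R/5\le y_2=O(1).$$

After $t_4$ the point $z$ moves towards $a^1$ inside the cone (4.4). Thus $y_1$ is constant, $\eta=\frac12+o(1)$, and $y_2$ decreases at a speed of exact order $1/\Lambda$. It reaches $3R/40$ after a time of exact order $\Lambda$, when $z=a^1+o(1)$. The state is then interior to $\Sigma$.

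The total time $t^*$ is of exact order $\Lambda$, and $\eta=\frac12+o(1)$ outside a set of times of measure $O(\log\Lambda)$. Since $0\le\eta\le1$, the integral estimate follows. ■

Let us comment on the source of the oscillation. Where $\eta<1$ and $V$ is unique, differentiation of (4.3) gives $d=-\Theta\nabla_z\eta$ with $\Theta=\eta(1+\langle z,c-V\rangle)$. Along (4.7) this leads to

$$\frac{d}{dt}f(y)=\langle z,d\rangle-\Theta\dot\eta .$$

If $\Theta$ were a function of $\eta$, the last term would integrate to zero over a cycle. In our cycle $\eta$ rises to $1$ in Stage 2, where $\Theta$ is bounded. It falls from about $2/3$ to about $1/2$ in Stage 4, where $\Theta$ is of order $\Lambda$. The resulting gain pays for the long descent.

## 5. Jamming of the basic algorithm

Fix $\Lambda$ and $T$ as in Lemma 2. For a path of the method on (4.1), (4.2), still without the norm constraint, let $\eta_k$ be the optimal value of (SP1) and put

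$$y^k=(x_1^k,x_2^k)/\ell_k,\qquad w^k=(y^k,z_1^k,z_2^k).$$

LEMMA 3. *There is an $\varepsilon\in(0,1)$, independent of $\zeta$ and of the parameter sequences, with the following property. Suppose that $w^k\in\Sigma$, and that for all $i\ge k$ the numbers*

$$\zeta,\quad|z_3^i|,\quad\rho_i,\quad\ell_i,\quad p_i/\ell_i,\quad|\ell_i/\ell_{i+1}-1|/\rho_i,\quad\|M_i-M_k\|$$

*do not exceed $\varepsilon$. Then there is a $k'>k$ such that $w^{k'}\in\Sigma$ and*

$$\sum_{i=k}^{k'-1}\rho_i\le T+1,\qquad\sum_{i=k}^{k'-1}\tau_i|\eta_i-\tfrac12|\le\frac1{100}\sum_{i=k}^{k'-1}\tau_i.\tag{5.1}$$

Proof. Otherwise there is a sequence of paths that satisfy the hypothesis with $\varepsilon\to0$ and violate the conclusion. For each of them subtract the first two components of $M_i-M_k$ from the $z$-part of $w^i$. Interpolate the resulting points linearly at the times $\rho_k+\dots+\rho_{i-1}$. On $[0,T+1]$ these curves are equi-Lipschitz, so a subsequence converges uniformly.

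On the $i$-th interval the velocity of the $y$-part is $(d_1^i,d_2^i)+o(1)$. Since $(x_1^i,x_2^i)\to0$ and $z_3^i\to0$, formula (4.3) shows that $(z_1^i,z_2^i,d_1^i,d_2^i)$ approaches the graph of $D$. It also shows that $\eta_i-\eta(z_1^i,z_2^i)\to0$.

The velocity of the $z$-part consists of the first two components of $v^i-z^i$. Since $f$ is positively homogeneous, Proposition 1(b) gives

$$(v_1^i,v_2^i)\in\operatorname{conv}\partial f\big(U_{p_i/\ell_i}(y^i)\big).$$

By Proposition 2 the limit curve solves (4.7), and it starts in $\Sigma$. Let $t^*$ be the time given by Lemma 2, and let $k'$ be the index whose time is nearest to $t^*$. We have $\ell_i/\ell_k\to1$ uniformly for $k\le i\le k'$. So the conclusion holds for all late members of the subsequence, a contradiction. ■

THEOREM 1. *Let a norm $\|\cdot\|_*$ on $R^3$ and a number $B>0$ be given. There are five affine functions $g_i$ defining a polytope $X$ with nonempty interior, a maximum $F$ of three affine functions, and a number $\gamma>0$, for which the following is true.*

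*Let* (A1)–(A4) *hold with $0\le p_k\le B\tau_k/\rho_k$. Then for every sufficiently large $k_0$ there is a nonempty open set of initial states $(x^{k_0},z^{k_0})$ from which the method with* (SP1) *satisfies*

$$P\Big\{\liminf_{k\to\infty}F(x^k)\ge\min_XF+\gamma\Big\}\ge1-C\sum_{k\ge k_0}\rho_k^2 .$$

*The constant $C$ depends only on the problem and on the bound in* (A1).

Proof. We first treat (4.1), (4.2) without the norm constraint. We take $\zeta=\varepsilon/2$, with $\varepsilon$ from Lemma 3, and assume that $p_k\le\varepsilon\ell_k$.

Let $k_0$ be so large that the conditions of Lemma 3 on $\rho_i$ and $\ell_i$ hold for $i\ge k_0$. Take any initial state with

$$w^{k_0}\in\operatorname{int}\Sigma,\qquad0<x_3^{k_0}<2,\qquad|z_3^{k_0}-\zeta|<\zeta/4.$$

For large $k_0$ these conditions define a nonempty open set with $x^{k_0}\in X$. By Lemma 1(a), the event $\sup_i\|M_i\|\le\zeta/8$ has the required probability. We restrict attention to this event. Since $v_3^k=\zeta$, Lemma 1(a) gives $|z_3^k-\zeta|\le\zeta/2$ for all $k$.

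Lemma 3 can now be applied repeatedly. It yields indices $k_0<k_1<\dots$ such that $w^{k_j}\in\Sigma$ and (5.1) holds between consecutive indices. In particular $y^k$ is bounded, so $(x_1^k,x_2^k)\to0$.

Since $z_3^k>0$, we have $V_3=0$ in (4.3). Therefore

$$x_3^{k+1}=x_3^k+\tau_k\eta_k(\eta_k-x_3^k).$$

For $\eta\in[0,1]$ and $x_3\in[0,2]$ we have $|\eta(\eta-x_3)-\frac12(\frac12-x_3)|\le2|\eta-\frac12|$. Put $\Delta_j=\sum_{k_j\le i<k_{j+1}}\tau_i$. Then $\Delta_j\to0$, $\sum\Delta_j=\infty$, and by (5.1)

$$|x_3^{k_{j+1}}-\tfrac12|\le\Big(1-\frac{\Delta_j}2\Big)|x_3^{k_j}-\tfrac12|+\frac{\Delta_j}2\Big(\frac1{25}+O(\Delta_j)\Big).$$

Consequently $\limsup|x_3^k-\frac12|\le1/25$. Thus $\liminf F(x^k)\ge2\zeta/5$, whereas $\min_XF=0$.

It remains to restore the norm constraint and to allow an arbitrary $B$. Choose $\sigma>0$ so that $\sigma(X-X)$ lies in the unit ball of $\|\cdot\|_*$, and put $H=B/(\sigma\varepsilon)$. Consider the problem with objective $HF(x/\sigma)$ and constraints $Hg_i(x/\sigma)$.

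Without the norm constraint, every solution of (SP1) for this problem has $\eta\ge0$, hence $x+s\in\sigma X$. It therefore satisfies the norm constraint, which may be omitted. In the variables $x/\sigma$ and $\sigma z/H$ the method coincides with the one just analysed, with steps $H\tau_k$, weights $\rho_k$ and radii $p_k/\sigma$. Assumptions (A1)–(A4) are preserved, and $p_k/\sigma\le\varepsilon H\ell_k$. The assertion follows with $\gamma=2H\zeta/5$. ■

## 6. Convergence with a margin independent of the average

We turn to (SP2). In addition to (A1)–(A4) we assume the following.

(A5) At each $x\in X$ there is an $s$ with $\langle\nabla g_i(x),s\rangle<0$ for all active $i$.

(A6) Either $p_k>0$ and $\tau_k/p_k\to0$, or $F$ is convex.

Let $K(x)$ be the feasible set of (SP2). It is compact and convex, and $0\in K(x)\subset X-x$. Put

$$\varphi(x,z)=\max_{s\in K(x)}\langle-z,s\rangle\ge0,\qquad\varphi_k=\varphi(x^k,z^k),\qquad W_k=F_k(x^k)+\ell_k\varphi_k.$$

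By the definition of $d^k$,

$$\langle z^k,d^k\rangle=-\varphi_k,\qquad\varphi(x^k,z)\ge\varphi_k-\langle d^k,z-z^k\rangle\quad\text{for all }z.\tag{6.1}$$

By (A5) and compactness there is a $\kappa>0$ such that each $K(x)$ contains a point $\bar s$ at which all $m$ constraint rows are at most $-\kappa$. If $s\in K(x)$ and $x'\in X$ is close to $x$, then $(1-t)s+t\bar s\in K(x')$ for $t=C\|x-x'\|/\kappa$. Hence $\varphi$ is Lipschitz on bounded subsets of $X\times R^n$.

The point $\bar s$ also allows us to apply the Kuhn–Tucker theorem at $s=0$. It shows that $\varphi(x,v)=0$ with $v\in\partial F(x)$ implies $x\in X^*$.

The next lemma replaces the tracking property $z^k-\nabla F_k(x^k)\to0$ of [11], which is no longer available. The cancellation in its proof is the one familiar from continuous-time fictitious play [6], [14].

LEMMA 4. *Let* (A1)–(A6) *hold and let $\varepsilon>0$. There are $\delta>0$ and $N_0$ such that, for every $N\ge N_0$ and all $k$ beyond a deterministic index depending on $N$, the inequality*

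$$\max_{j\le N}\Big\|\sum_{i=k}^{k+j-1}(\xi^i-v^i)\Big\|\le\delta N\tag{6.2}$$

*implies $W_{k+N}-W_k\le N\tau_k(\varepsilon-\varphi_k)$.*

Proof. Suppose not. Then there is a sequence of violating blocks with $\delta\to0$ and $N\to\infty$, in which $k$ may be taken as large as we please relative to $N$. We arrange that, uniformly for $k\le i\le k+N$,

$$N\rho_k\to0,\qquad\rho_i/\rho_k\to1,\qquad\tau_i/\tau_k\to1,\qquad|p_i-p_k|/\tau_k\to0.$$

In the first case of (A6) we also arrange that $N\tau_k/p_k\to0$.

For $t_i=(i-k)/N$ put

$$y_N(t_i)=\frac{x^i-x^k}{N\tau_k},\qquad u_N(t_i)=\frac1N\sum_{j=k}^{i-1}(v^j-z^k),$$

and interpolate linearly on $[0,1]$. By (6.2), $(z^i-z^k)/(N\rho_k)=u_N(t_i)+o(1)$. Define

$$f_N(y)=\frac{F_k(x^k+N\tau_ky)-F_k(x^k)}{N\tau_k},\qquad\psi_N(u)=\frac{\varphi(x^k,z^k+N\rho_ku)-\varphi_k}{N\rho_k}.$$

All these curves and functions are equi-Lipschitz and vanish at zero. Along a subsequence they converge locally uniformly to Lipschitz limits $y,u,f,\psi$. We may also assume that $z^k\to z^*$ and that $\dot y_N,\dot u_N$ converge weakly in $L^2$.

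For fixed $y'$ and $u'$, uniformly in $i$,

$$f_N(y')\ge f_N(y_N(t_i))+\langle v^i,y'-y_N(t_i)\rangle-o(1),$$

$$\psi_N(u')\ge\psi_N(u_N(t_i))-\langle d^i,u'-u_N(t_i)\rangle-o(1).$$

The first inequality follows from Proposition 1(a), combined with (b) in the first case of (A6) and with (c) in the second. The second inequality follows from (6.1), because $\|x^i-x^k\|=O(N\tau_k)=o(N\rho_k)$.

On $(t_i,t_{i+1})$ we have $v^i=z^k+\dot u_N$ and $d^i=\dot y_N+o(1)$. Integrate both inequalities over an arbitrary interval and pass to the limit. Using a countable dense set of $y',u'$, we find that for almost all $t$ and all $y',u'$

$$f(y')\ge f(y(t))+\langle z^*+\dot u(t),y'-y(t)\rangle,\qquad\psi(u')\ge\psi(u(t))-\langle\dot y(t),u'-u(t)\rangle.$$

Take $y'=y(t\pm h)$ and $u'=u(t\pm h)$, and let $h\downarrow0$. Almost everywhere this gives

$$\frac d{dt}f(y)=\langle z^*+\dot u,\dot y\rangle,\qquad\frac d{dt}\psi(u)=-\langle\dot y,\dot u\rangle.$$

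Adding and integrating, and then using (6.1), we obtain

$$f(y(1))+\psi(u(1))=\langle z^*,y(1)\rangle=\lim\frac1N\sum_{i=k}^{k+N-1}\langle z^i,d^i\rangle=-\lim\varphi_k.$$

On the other hand, $\ell_k$ decreases and $\varphi\ge0$, so

$$\frac{W_{k+N}-W_k}{N\tau_k}\le f_N(y_N(1))+\psi_N(u_N(1))+o(1).$$

This contradicts the choice of the blocks. ■

THEOREM 2. *Let* (A1)–(A6) *hold, and let $F(X^*)$ contain no interval. Then for the method with* (SP2), *wp 1, the sequence $F(x^k)$ converges and all accumulation points of $\{x^k\}$ belong to $X^*$.*

Proof. Fix $\varepsilon>0$ and take $\delta$ from Lemma 4. Let $I_k$ be the indicator of the event that (6.2) fails. For large $k$ we always have $W_{k+N}-W_k\le CN\tau_k$, with $C$ independent of $N$. Hence

$$W_{k+N}-W_k\le N\tau_k(\varepsilon-\varphi_k+C_1I_k),$$

with $C_1$ independent of $N$. Doob's inequality gives $E\{I_k/\mathscr F_k\}\le C/(\delta^2N)$. Fix $N\ge N_0$ so that this bound is at most $\varepsilon/C_1$.

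The series $\sum\tau_k(I_k-E\{I_k/\mathscr F_k\})$, taken over multiples $k$ of $N$, is a martingale bounded in $L^2$. It therefore converges wp 1. Within a block, $\tau_i/\tau_k\to1$ and $\varphi_i-\varphi_k\to0$. Moreover $W_k-F(x^k)\to0$, and incomplete blocks contribute $o(1)$.

We sum over the blocks and let $\varepsilon$ run through a sequence tending to zero. It follows that wp 1, for every $\varepsilon>0$, all sufficiently large $k$ and all $l>k$,

$$F(x^l)-F(x^k)\le\varepsilon+\sum_{i=k}^{l-1}\tau_i(\varepsilon-\varphi_i).\tag{6.3}$$

Fix a path on which (6.3) and Lemma 1(b) hold. For each compact $Y\subset X\setminus X^*$ there is a $\gamma>0$ such that $\varphi_i\ge\gamma$ for all large $i$ with $x^i\in Y$. Otherwise a subsequence would give $x'\in Y$ and $v\in\partial F(x')$ with $\varphi(x',v)=0$. We finish with the crossing argument of [9], as in [11].

Suppose that $F(x^k)$ does not converge. As $F(X^*)$ is compact and contains no interval, some interval $[b_1,b_2]$ strictly between the lower and upper limits misses $F(X^*)$. Put $Y=\{x\in X:b_1\le F(x)\le b_2\}$. There are arbitrarily late $k<l$ with $x^k,\dots,x^{l-1}\in Y$, $F(x^k)=b_1+o(1)$ and $F(x^l)>b_2$. For small $\varepsilon$ this contradicts (6.3).

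Now suppose that $x'\notin X^*$ is an accumulation point, and choose $r>0$ so that $Y=X\cap U_r(x')$ misses $X^*$. By (6.3) and $\sum\tau_k=\infty$, the path cannot remain in $Y$ for ever. It therefore passes from $U_{r/2}(x')$ to the complement of $Y$ infinitely often. Each passage has $\sum\tau_i\ge r/(2C)$. By (6.3), every late passage lowers $F$ by a fixed positive amount, which contradicts the convergence of $F(x^k)$. ■

## 7. Some definite step-size rules

Let

$$\tau_k=k^{-\alpha},\qquad\rho_k=k^{-\beta},\qquad p_k=k^{-q},\qquad\tfrac12<\beta<\alpha\le1,\quad q>0,$$

and let (A1) hold. Then (A2)–(A4) are satisfied, and they remain so for $p_k\equiv0$.

Example 1 (the subproblem (SP1))

Consider convex objectives on polytopes in $R^3$ whose affine constraints can be satisfied strictly. By Proposition 3 and Theorem 1, the method approaches the solution set wp 1, on all these problems and from all admissible initial data, if and only if

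$$q<\alpha-\beta.$$

Theorem 1 covers the boundary value $q=\alpha-\beta$, and also the method without smoothing. Since $\alpha-\beta<1/2$, a radius of order $k^{-1/2}$ or smaller is insufficient for every choice of $\alpha$ and $\beta$ above.

Example 2 (the subproblem (SP2))

Let (A5) hold and let $F(X^*)$ contain no interval. Theorem 2 applies to every Lipschitz objective when $q<\alpha$. For convex objectives it applies to all $q>0$ and to $p_k\equiv0$. For $\alpha=1$ and $\beta=2/3$, the admissible range for Lipschitz objectives grows from $q<1/3$ to $q<1$.

On the problem of Theorem 1 we may take $\lambda=0$. The constraint rows of (SP2) are then those of (SP1) with $\eta$ deleted, and the method converges to the solution wp 1.

We close with the limits of these results. The constants $G$ and $\Lambda$ are large, and the open set in Theorem 1 shrinks as $k_0$ grows, so the theorem says nothing about typical starting points. We have not shown that the condition $\tau_k/p_k\to0$ is necessary for (SP2) on nonconvex objectives. The subproblems with $\varepsilon$-active constraints (Examples 2 and 3 in § 7 of [11]) are covered by neither theorem.
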